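\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\half}{\boldsymbol{\frac{1}{2}}}
\newcommand{\F}{\mathcal{F}^N}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Od}{\mathcal{O}}
\newcommand{\PB}{\Phi_{\mathrm{B}}}
\newcommand{\IB}{I_{\mathrm{B}}}
\newcommand{\PBp}{\Phi_{\mathrm{B},\mathbf{p}}}
\newcommand{\IBp}{I_{\mathrm{B},\mathbf{p}}}
\DeclareMathOperator{\sech}{sech}

\title[Banzhaf indexes by averaging]{Banzhaf influence and interaction indexes from least squares: a short proof by averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

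\begin{document}

\begin{abstract}
Marichal and Mathonet showed that, for positive product weights, the Banzhaf influence and interaction indexes of a set of variables can both be read from the least squares approximation of a pseudo-Boolean function by a function of those variables. We prove this by completing a square, with no orthonormal basis and with one argument for the weighted and non-weighted cases. We then recover their reconstruction results: the influences determine the function up to a constant for generic product weights, and determine only its odd part for uniform weights. In the uniform case, their conversion formulas with Euler numbers and polynomials all follow from the identity $e^t=\cosh t+\sinh t$.
\end{abstract}

\maketitle

\section{Introduction}

Let $N=\{1,\ldots,n\}$, with $n\geqslant 1$, and regard a pseudo-Boolean function $f\colon\{0,1\}^n\to\R$ as a cooperative game on $N$.\footnote{A subset of $N$ stands for its characteristic vector, so that $f$ is also a function on $2^N$. We do not require $f(\varnothing)=0$.} Fix $\p=(p_1,\ldots,p_n)\in\left]0,1\right[^n$ and let each player $i$ join a random coalition with probability $p_i$, independently of the others. The players outside a given set $S\subseteq N$ then form the coalition $T\subseteq N\setminus S$ with probability
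$$
p_T^S ~=~ \prod_{i\in T}p_i\,\prod_{i\in N\setminus(S\cup T)}(1-p_i)\, .
$$
Averaging the marginal contributions of $S$ gives the \emph{weighted Banzhaf influence index}
\begin{equation}\label{eq:Phi}
\PBp(f,S) ~=~ \sum_{T\subseteq N\setminus S}p_T^S\,\big(f(S\cup T)-f(T)\big)\, ,
\end{equation}
and averaging the $S$-differences of $f$ gives the \emph{weighted Banzhaf interaction index}
\begin{equation}\label{eq:I}
\IBp(f,S) ~=~ \sum_{T\subseteq N\setminus S}p_T^S\,\sum_{R\subseteq S}(-1)^{|S|-|R|}\,f(R\cup T)\, .
\end{equation}
For $\p=\half=(\frac12,\ldots,\frac12)$ we obtain the non-weighted indexes $\PB$ and $\IB$ (see \cite{MarKojFuj07,Rou96}). When $f$ is a nondecreasing Boolean function, $\PB(f,S)$ is the influence of $S$ in the sense of Ben-Or and Linial \cite{BenLin90}.

The link between these indexes and least squares goes back to Hammer and Holzman \cite{HamHol92} and to Grabisch, Marichal, and Roubens \cite{GraMarRou00}, who approximated $f$ by polynomials of bounded degree (see \cite{MarMat11} for the weighted case). Marichal and Mathonet \cite{MarMat14} considered instead the best approximation $f_{S,\p}$ of $f$ by a function of the variables in $S$, each coalition being weighted by its probability. Their central result is that
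\begin{equation}\label{eq:main}
\PBp(f,S) ~=~ f_{S,\p}(S)-f_{S,\p}(\varnothing)\, ,
\end{equation}
while $\IBp(f,S)$ is the coefficient of $\prod_{i\in S}x_i$ in the same function $f_{S,\p}$.\footnote{In \cite{MarMat11,MarMat14} the weighted indexes are defined by least squares, and (\ref{eq:Phi}) and (\ref{eq:I}) are derived. The equalities to be proved are the same under either convention.} They also determined how much of $f$ can be recovered from its influences. No single statement of \cite{MarMat14} is designated as the main theorem, so we prove both the least squares result and the reconstruction results.

The only earlier proof of these results that we know of is the one in \cite{MarMat14}. For $\p=\half$ it obtains (\ref{eq:main}) by representing the influence as an inner product with an auxiliary function, which is expanded in an orthonormal basis by means of the theorem of \cite{GraMarRou00}. For general $\p$ it passes from a weighted orthonormal basis to interaction indexes, then to the M\"obius transform, and finally to the values of $f$ through a conversion lemma proved in an appendix.

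In this paper we show that these steps can all be dropped. In Section~\ref{sec:2} we minimize the squared distance one value at a time, which gives (\ref{eq:main}) and the statement on interactions at once. The least squares characterizations of \cite{GraMarRou00,MarMat11} become a corollary. In Section~\ref{sec:3} we turn to reconstruction. The main saving there is in the non-weighted case, where one power series identity produces both conversion formulas of \cite{MarMat14} and the reconstruction formula. Section~\ref{sec:4} contains two remarks.

The tools are classical, and our contribution is only the shorter route. Lemma~\ref{lemma:av} is the finite case of the fact that conditional expectation minimizes the mean square error, which underlies Hoeffding's decomposition (see \cite{Hoe48} and \cite[\S8.3]{ODo14}). Grabisch and Labreuche \cite{GraLab16} related that decomposition to the non-weighted interaction index. The substitution rule in Corollary~\ref{cor:sub} is Owen's interpretation of the multilinear extension \cite{Owe72} (see also \cite[Theorem~2]{Fum25}). The use of exponential generating functions for sums over subsets is standard \cite{DouRotSta72}, and Denneberg and Grabisch \cite{DenGra99} developed a similar operator calculus for the Shapley interaction index. We prove what we need from all of these, and assume only linear algebra and M\"obius inversion.

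\section{Best approximations as averages}\label{sec:2}

In this section we solve the approximation problem and read both indexes from its solution.

Let $\F$ be the space of pseudo-Boolean functions on $N$. The monomials $u_K(\bfx)=\prod_{i\in K}x_i$ $(K\subseteq N)$ form a basis of $\F$, and the coefficient of $u_K$ in $f$ is given by the \emph{M\"obius transform}
\begin{equation}\label{eq:Mob}
a(K) ~=~ \sum_{R\subseteq K}(-1)^{|K|-|R|}\,f(R)\, .
\end{equation}
For $S\subseteq N$, let $V_S$ be the subspace of functions that depend only on the variables in $S$. The \emph{best $S$-approximation} $f_{S,\p}$ of $f$ is the minimizer over $g\in V_S$ of
\begin{equation}\label{eq:dist}
\sum_{A\subseteq N}w(A)\,\big(f(A)-g(A)\big)^2\, ,\qquad\mbox{where}\quad w(A)=\prod_{i\in A}p_i\prod_{i\in N\setminus A}(1-p_i)\, .
\end{equation}

\begin{lemma}\label{lemma:av}
For every $\p\in\left]0,1\right[^n$, $f\in\F$, and $S\subseteq N$, the minimizer exists, is unique, and is given by
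\begin{equation}\label{eq:av}
f_{S,\p}(R) ~=~ \sum_{T\subseteq N\setminus S}p_T^S\,f(R\cup T)\, ,\qquad R\subseteq S.
\end{equation}
\end{lemma}

\begin{proof}
Let $m(R)$ be the right-hand side of (\ref{eq:av}). Write $A=R\cup T$, with $R\subseteq S$ and $T\subseteq N\setminus S$. Then $w(A)=p_R^{N\setminus S}\,p_T^S$ and $g(A)=g(R)$. Since $\sum_Tp_T^S=1$ and $\sum_Tp_T^S\,(f(R\cup T)-m(R))=0$, the sum (\ref{eq:dist}) equals
$$
\sum_{R\subseteq S}p_R^{N\setminus S}\,\bigg(\big(m(R)-g(R)\big)^2+\sum_{T\subseteq N\setminus S}p_T^S\,\big(f(R\cup T)-m(R)\big)^2\bigg)\, .
$$
The values $g(R)$ $(R\subseteq S)$ can be chosen freely and determine $g$, and $p_R^{N\setminus S}>0$. The minimum is therefore attained exactly when $g(R)=m(R)$ for every $R\subseteq S$.
\end{proof}

This is all we need for the least squares theorem.

\begin{theorem}[{\cite[Propositions~2.2, 2.6, and 3.6, Eq.~(16)]{MarMat14}}]\label{thm:main}
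For every $\p\in\left]0,1\right[^n$, $f\in\F$, and $S\subseteq N$, we have $f_{S,\p}(S)-f_{S,\p}(\varnothing)=\PBp(f,S)$, and the coefficient of $u_S$ in $f_{S,\p}$ is $\IBp(f,S)$.
\end{theorem}

\begin{proof}
Subtracting (\ref{eq:av}) at $R=\varnothing$ from (\ref{eq:av}) at $R=S$ gives (\ref{eq:Phi}). By (\ref{eq:Mob}), the coefficient of $u_S$ is $\sum_{R\subseteq S}(-1)^{|S|-|R|}f_{S,\p}(R)$, and inserting (\ref{eq:av}) gives (\ref{eq:I}).
\end{proof}

On multilinear polynomials the average (\ref{eq:av}) is a substitution. This gives the M\"obius expressions of both indexes (compare \cite[Proposition~3.4]{MarMat14}).

\begin{corollary}\label{cor:sub}
Let $\p\in\left]0,1\right[^n$, $S\subseteq N$, and $f=\sum_{K\subseteq N}a(K)\,u_K$. Then $f_{S,\p}$ is obtained from this polynomial by setting $x_i=p_i$ for every $i\notin S$. In particular,
$$
\IBp(f,S)=\sum_{K\supseteq S}a(K)\prod_{i\in K\setminus S}p_i\quad\mbox{and}\quad\PBp(f,S)=\sum_{K:\,K\cap S\neq\varnothing}a(K)\prod_{i\in K\setminus S}p_i\, .
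$$
\end{corollary}

\begin{proof}
For $f=u_K$, the right-hand side of (\ref{eq:av}) is $u_{K\cap S}(R)$ times the probability that $T\supseteq K\setminus S$, which is $\prod_{i\in K\setminus S}p_i$. By linearity,
$$
f_{S,\p} ~=~ \sum_{K\subseteq N}a(K)\,\Big(\prod_{i\in K\setminus S}p_i\Big)\,u_{K\cap S}\, ,
$$
which is the stated substitution. The two formulas now follow from Theorem~\ref{thm:main}.
\end{proof}

We also recover the older characterization of the interaction index, which serves as its definition in \cite{MarMat11}. It is not used in the sequel.

\begin{corollary}[{\cite{GraMarRou00,MarMat11}}]
Let $\p\in\left]0,1\right[^n$, $f\in\F$, and $S\subseteq N$. If $g$ minimizes (\ref{eq:dist}) among the multilinear polynomials of degree at most $|S|$, then the coefficient of $u_S$ in $g$ is $\IBp(f,S)$.
\end{corollary}

\begin{proof}
For the Euclidean structure defined by (\ref{eq:dist}), $g$ is the orthogonal projection of $f$ onto a space containing $V_S$. Hence $g_{S,\p}=f_{S,\p}$, and so $\IBp(g,S)=\IBp(f,S)$. Since $g$ has degree at most $|S|$, only the term $K=S$ remains in the formula of Corollary~\ref{cor:sub} for $\IBp(g,S)$.
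\end{proof}

\section{Recovering a pseudo-Boolean function from its influences}\label{sec:3}

The influences of $f$ form a set function $\PBp(f,\cdot\,)$, so we may regard $\PBp$ as a linear map from $\F$ to itself. In this section we find its kernel and image and solve the equation $\PBp(f,\cdot\,)=h$.

The substitution rule suggests using the centered monomials. For $K\subseteq N$, set
$$
e_K(\bfx)=\prod_{i\in K}(x_i-p_i)\quad\mbox{and}\quad\lambda_K=e_K(K)-e_K(\varnothing)=\prod_{i\in K}(1-p_i)-\prod_{i\in K}(-p_i)\, .
$$
Since $e_K-u_K$ is a combination of monomials of lower degree, the functions $e_K$ form a basis of $\F$.\footnote{The function $v_{K,\p}$ of \cite{MarMat14} is a positive multiple of $e_K$, so $\lambda_K=0$ is the condition written there as $v_{K,\p}(K)=v_{K,\p}(\varnothing)$.} The next proof shows that $\PBp$ maps $e_K$ to $\lambda_K\,u_K$. This identity already appears in \cite{MarMat14}, where it gives one inclusion for the kernel. Read as a diagonal matrix between two bases, it gives the whole result.

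\begin{theorem}[{\cite[Propositions~3.3, 4.1, and 4.2]{MarMat14}}]\label{thm:diag}
For every $\p\in\left]0,1\right[^n$ and every $f\in\F$, we have
\begin{equation}\label{eq:diag}
f=\sum_{K\subseteq N}\IBp(f,K)\,e_K\quad\mbox{and}\quad\PBp(f,\cdot\,)=\sum_{K\subseteq N}\lambda_K\,\IBp(f,K)\,u_K\, .
\end{equation}
The kernel of $\PBp$ is $\mathrm{span}\{e_K:\lambda_K=0\}$, its image is $\mathrm{span}\{u_K:\lambda_K\neq 0\}$, and its rank is the number of sets $K$ such that $\lambda_K\neq 0$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:sub}, the best $S$-approximation of $e_K$ is $e_K$ if $K\subseteq S$, and $0$ otherwise. Theorem~\ref{thm:main} then shows that $\PBp(e_K,S)=\lambda_K\,u_K(S)$, and that $\IBp(e_K,S)$ is $1$ if $S=K$ and $0$ otherwise. All the assertions follow by linearity, since $\{e_K\}$ and $\{u_K\}$ are bases.
\end{proof}

As in \cite{MarMat14}, call $\p$ \emph{nondegenerate} if $\lambda_K\neq 0$ for every $K\neq\varnothing$. For the dependence of the rank on $\p$ we keep the argument of that paper, which is already short.

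\begin{proposition}[{\cite[Proposition~4.4]{MarMat14}}]
For every $\p\in\left]0,1\right[^n$, the rank of $\PBp$ lies between $2^{n-1}$ and $2^n-1$. The upper bound is attained exactly at the nondegenerate tuples, which form an open dense subset of $\left]0,1\right[^n$. The lower bound is attained at $\p=\half$ and, if $n\geqslant 3$, nowhere else.
\end{proposition}

\begin{proof}
We have $\lambda_\varnothing=0$, and $\lambda_K>0$ for odd $|K|$. This gives both bounds and the case of equality in the upper one. The product $\prod_{K\neq\varnothing}\lambda_K$ is a polynomial in $\p$ that equals $1$ at the origin, so the set where it does not vanish is open and dense. The rank is $2^{n-1}$ exactly when $\lambda_K=0$ for all even $|K|$, which holds at $\p=\half$. Conversely, if $\lambda_{\{i,j\}}=1-p_i-p_j$ vanishes for all $i\neq j$, then any three distinct indexes $i,j,k$ give $2p_i=(p_i+p_j)+(p_i+p_k)-(p_j+p_k)=1$.
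\end{proof}

We now make the reconstruction explicit in the two extreme cases.

\subsection{The non-weighted case}

Let $\p=\half$. Then $\lambda_K=2^{1-|K|}$ for odd $|K|$ and $\lambda_K=0$ for even $|K|$. Let $\A$ be the space of functions such that $f(N\setminus T)=f(T)$ for all $T\subseteq N$, and let $\Sy$ be the space of those such that $f(N\setminus T)=-f(T)$ for all $T\subseteq N$. Since $e_K(N\setminus T)=(-1)^{|K|}e_K(T)$, comparing coefficients in the basis $\{e_K\}$ gives
$$
\A=\mathrm{span}\{e_K:|K|~\mbox{even}\}\quad\mbox{and}\quad\Sy=\mathrm{span}\{e_K:|K|~\mbox{odd}\}\, .
$$
Hence $\ker(\PB)=\A$ by Theorem~\ref{thm:diag}, as stated in \cite[Proposition~4.6]{MarMat14}. In other words, the influences of $f$ determine its odd part $T\mapsto\frac12\big(f(T)-f(N\setminus T)\big)$ and nothing more.

To obtain formulas, define the linear operator $L$ on $\F$ by
$$
(Lh)(S) ~=~ \sum_{i\in S}h(S\setminus\{i\})\, .
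$$
As $k$ elements can be removed in $k!$ orders, $(L^kh)(S)$ is $k!$ times the sum of $h(T)$ over the sets $T\subseteq S$ with $|S|-|T|=k$. In particular $L^{n+1}=0$. We can therefore substitute $L$ into any formal power series $F(t)=\sum_{k\geqslant 0}c_k\,t^k/k!$. This substitution preserves sums and products, and
\begin{equation}\label{eq:series}
\big(F(L)\,h\big)(S) ~=~ \sum_{T\subseteq S}c_{|S|-|T|}\,h(T)\, .
\end{equation}

The Euler polynomials are defined by $2e^{xt}/(e^t+1)=\sum_{k\geqslant 0}E_k(x)\,t^k/k!$ and the Euler numbers by $E_k=2^kE_k(\frac12)$. Replacing $t$ with $2t$ and taking $x=\frac12$ and $x=0$, we get
\begin{equation}\label{eq:Euler}
\sech t=\sum_{k\geqslant 0}E_k\,\frac{t^k}{k!}\quad\mbox{and}\quad\tanh t=-\sum_{k\geqslant 1}2^kE_k(0)\,\frac{t^k}{k!}\, .
\end{equation}

\begin{theorem}[{\cite[Propositions~4.7 and 4.8]{MarMat14}}]\label{thm:Euler}
Let $\p=\half$. For every $f\in\F$ and every $S\subseteq N$, we have
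\begin{align}
\IB(f,S) &~=~ 2^{|S|-1}\sum_{\substack{T\subseteq S\\ |T|\,\mathrm{odd}}}E_{|S|-|T|}\,\PB(f,T) && \mbox{for odd $|S|$},\label{eq:odd}\\
\PB(f,S) &~=~ -\sum_{\substack{T\subseteq S\\ |T|\,\mathrm{odd}}}2^{|S|-|T|}\,E_{|S|-|T|}(0)\,\PB(f,T) && \mbox{for even $|S|$}.\label{eq:even}
\end{align}
Moreover, given a real number $h(T)$ for each $T\subseteq N$ of odd cardinality, exactly one $f\in\Sy$ satisfies $\PB(f,T)=h(T)$ for all these $T$, namely
\begin{equation}\label{eq:rec}
f ~=~ \sum_{\substack{K\subseteq N\\ |K|\,\mathrm{odd}}}2^{|K|-1}\,\bigg(\sum_{\substack{T\subseteq K\\ |T|\,\mathrm{odd}}}E_{|K|-|T|}\,h(T)\bigg)\,e_K\, .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Od$ be the space of set functions supported on the sets of odd cardinality. Set $\varphi=\PB(f,\cdot\,)$ and $b(K)=\lambda_K\,\IB(f,K)$, so that $b\in\Od$. By (\ref{eq:diag}) we have $\varphi(S)=\sum_{K\subseteq S}b(K)$, that is,
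$$
\varphi ~=~ \exp(L)\,b ~=~ \cosh(L)\,b+\sinh(L)\,b\, .
$$
By (\ref{eq:series}), the first term is supported on the sets of odd cardinality and the second on the sets of even cardinality. They are thus the restrictions $\varphi_{\mathrm{odd}}$ and $\varphi_{\mathrm{even}}$ of $\varphi$ to these two families, extended by zero. It follows that
$$
b=\sech(L)\,\varphi_{\mathrm{odd}}\quad\mbox{and}\quad\varphi_{\mathrm{even}}=\tanh(L)\,\varphi_{\mathrm{odd}}\, .
$$
By (\ref{eq:series}) and (\ref{eq:Euler}), these are (\ref{eq:odd}) and (\ref{eq:even}).

By the first identity in (\ref{eq:diag}), the map $f\mapsto b$ is a bijection from $\Sy$ onto $\Od$, with inverse $b\mapsto\sum_{|K|\,\mathrm{odd}}2^{|K|-1}b(K)\,e_K$. The series $\cosh t$ and $\sech t$ are even, so $\cosh(L)$ and $\sech(L)$ are mutually inverse maps from $\Od$ to itself. Regarding $h$ as an element of $\Od$, we see that $\varphi_{\mathrm{odd}}=h$ if and only if $b=\sech(L)\,h$. This gives existence, uniqueness, and (\ref{eq:rec}).
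\end{proof}

\subsection{The nondegenerate case}

Here the kernel consists of the constants, and the influences of all nonempty sets can be prescribed.

\begin{proposition}[{\cite[Proposition~4.9]{MarMat14}}]\label{prop:nondeg}
Let $\p\in\left]0,1\right[^n$ be nondegenerate and let $h\colon 2^N\to\R$ satisfy $h(\varnothing)=0$. The functions $f\in\F$ such that $\PBp(f,\cdot\,)=h$ are exactly
$$
f ~=~ c+\sum_{K\neq\varnothing}\frac{e_K}{\lambda_K}\,\sum_{T\subseteq K}(-1)^{|K|-|T|}\,h(T)\, ,\qquad c\in\R\, ,
$$
and we have $c=\IBp(f,\varnothing)$. In particular, there is exactly one solution with a prescribed value of $\IBp(f,\varnothing)$, and exactly one with a prescribed value of $f(\varnothing)$.
\end{proposition}

\begin{proof}
By (\ref{eq:Mob}) and (\ref{eq:diag}), the equation $\PBp(f,\cdot\,)=h$ means that
$$
\lambda_K\,\IBp(f,K) ~=~ \sum_{T\subseteq K}(-1)^{|K|-|T|}\,h(T)\, ,\qquad K\subseteq N.
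$$
For $K=\varnothing$ both sides vanish. For $K\neq\varnothing$ this fixes $\IBp(f,K)$, which is the coefficient of $e_K$ in $f$.
\end{proof}

\begin{remark}
In \cite[Proposition~4.9]{MarMat14} one set function $i$ records both the influences and, as $i(\varnothing)$, the additional prescribed value. The term $T=\varnothing$ must then be omitted from the inner sums printed there. Otherwise the resulting function has influences $i(S)-i(\varnothing)$.
\end{remark}

\section{Final remarks}\label{sec:4}

We close with a comment on the role of independence and with another formula for the odd part of a function.

\subsection{Arbitrary positive weights}

Let $w$ in (\ref{eq:dist}) be any strictly positive probability distribution on $2^N$, and let $C$ be a random coalition with this distribution. The proof of Lemma~\ref{lemma:av} still applies if we replace $p_R^{N\setminus S}$ with $\Pr(C\cap S=R)$ and $p_T^S$ with $\Pr(C\setminus S=T\mid C\cap S=R)$. The best $S$-approximation $f_{S,w}$ therefore satisfies
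$$
f_{S,w}(S)-f_{S,w}(\varnothing) ~=~ \mathbb{E}\big[f(C)\mid C\supseteq S\big]-\mathbb{E}\big[f(C)\mid C\cap S=\varnothing\big]\, .
$$
For a singleton $S$ this is the index of \cite[\S5.2]{MarMat14}, also known as the prediction value \cite{Kos13}. In Theorem~\ref{thm:main}, independence serves only to make the conditional probabilities of $T$ the same for every $R$.

\subsection{The odd part from all the influences}

If all the non-weighted influences are available, the odd part of $f$ can be recovered without any basis. Since the sets $T\subseteq N\setminus S$ are the complements of the sets $R\supseteq S$, Eq.~(\ref{eq:Phi}) with $\p=\half$ reads
$$
2^{n-|S|}\,\PB(f,S) ~=~ \sum_{R\supseteq S}\big(f(R)-f(N\setminus R)\big)\, .
$$
M\"obius inversion over supersets then gives
$$
f(R)-f(N\setminus R) ~=~ \sum_{S\supseteq R}(-1)^{|S|-|R|}\,2^{n-|S|}\,\PB(f,S)\, ,\qquad R\subseteq N.
$$
These two identities show again that $\ker(\PB)=\A$.

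\begin{thebibliography}{99}

\bibitem{BenLin90}
M.~Ben-Or and N.~Linial.
Collective coin flipping.
In \emph{Randomness and Computation}, pages 91--115. Academic Press, 1990.

\bibitem{DenGra99}
D.~Denneberg and M.~Grabisch.
Interaction transform of set functions over a finite set.
\emph{Inform. Sci.}, 121:149--170, 1999.

\bibitem{DouRotSta72}
P.~Doubilet, G.-C. Rota, and R.~Stanley.
On the foundations of combinatorial theory (VI): The idea of generating function.
In \emph{Proc. Sixth Berkeley Symp. on Mathematical Statistics and Probability}, vol.~II, pages 267--318, 1972.

\bibitem{Fum25}
F.~Fumagalli, M.~Muschalik, E.~H\"ullermeier, B.~Hammer, and J.~Herbinger.
Unifying feature-based explanations with functional ANOVA and cooperative game theory.
In \emph{Proc. AISTATS}, 2025. arXiv:2412.17152.

\bibitem{GraLab16}
M.~Grabisch and C.~Labreuche.
A note on the Sobol' indices and interactive criteria.
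arXiv:1601.02127, 2016.

\bibitem{GraMarRou00}
M.~Grabisch, J.-L. Marichal, and M.~Roubens.
Equivalent representations of set functions.
\emph{Math. Oper. Res.}, 25(2):157--178, 2000.

\bibitem{HamHol92}
P.~L. Hammer and R.~Holzman.
Approximations of pseudo-Boolean functions; applications to game theory.
\emph{Z. Oper. Res.}, 36:3--21, 1992.

\bibitem{Hoe48}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Kos13}
M.~Koster, S.~Kurz, I.~Lindner, and S.~Napel.
The prediction value.
arXiv:1311.5728, 2013.

\bibitem{MarKojFuj07}
J.-L. Marichal, I.~Kojadinovic, and K.~Fujimoto.
Axiomatic characterizations of generalized values.
\emph{Discrete Appl. Math.}, 155:26--43, 2007.

\bibitem{MarMat11}
J.-L. Marichal and P.~Mathonet.
Weighted Banzhaf power and interaction indexes through weighted approximations of games.
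\emph{European J. Oper. Res.}, 211:352--358, 2011. arXiv:1001.3052.

\bibitem{MarMat14}
J.-L. Marichal and P.~Mathonet.
Influence and interaction indexes for pseudo-Boolean functions: a unified least squares approach.
arXiv:1201.3543, version dated March 29, 2014.

\bibitem{ODo14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{Owe72}
G.~Owen.
Multilinear extensions of games.
\emph{Management Sci.}, 18:64--79, 1972.

\bibitem{Rou96}
M.~Roubens.
Interaction between criteria and definition of weights in MCDA problems.
In \emph{44th Meeting of the European Working Group ``Multicriteria Aid for Decisions''}, Brussels, 1996.

\end{thebibliography}

\end{document}
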